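# Nearly Horizon-Free Communication in Federated Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents at the edge of a network can save communication by reporting their data only when the data are informative. This paper determines, up to logarithmic factors, how much can be saved in tabular reinforcement learning. Consider $S$ states, $A$ actions, effective horizon $H$, batches of $T\le H$ transitions per agent, and an error of $\eta$ times the range of the values. The minimax number of transmissions is $S\min\{S,\sqrt{H/T}\}/\eta^2$ for evaluating a policy and $SA\min\{S^2,H/T\}/\eta^2$ for finding a near-optimal one. Thus the required data grow linearly in the horizon, while the required communication saturates. The schemes need no knowledge of the dynamics and also use a minimax-optimal amount of data. The lower bounds hold for interactive protocols with arbitrarily long messages and observable silence.

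## I. Introduction

A fleet of sensors or robots can observe far more state transitions than it can upload. Each device holds a short batch of data, and each use of the radio has a cost. It is then natural to let a device inspect its batch and stay silent unless the batch matters, as censoring sensors do in distributed detection [2].

Gatsis [1] brought this principle to reinforcement learning and made the number of transmissions part of the performance criterion. The guarantee in [1] covers two agents and one step of value iteration, with a trigger that requires the true model. An implementable trigger is studied only numerically, and there is no converse. How much communication informative reporting can save was therefore left open.

Later work on federated reinforcement learning establishes linear speedups [3], tradeoffs between samples and rounds for Q-learning [4], logarithmically many quantized messages for TD learning [5], count-triggered synchronization [6], and lower bounds in bits [7]. The savings in [3]–[6] come from aggregating many samples at each agent, which is not possible when batches are short. Without communication limits, the optimal number of samples is known [8], [9].

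This paper answers the question for tabular problems. The table gives the minimax requirements, up to logarithmic factors, for error $\eta H$.

| Task | Transitions collected | Transmissions, if an agent's data do not affect whether it transmits | Transmissions, best protocol |
|---|---|---|---|
| Evaluation | $SH/\eta^2$ | $SH/(T\eta^2)$ | $S\min\{S,\sqrt{H/T}\}/\eta^2$ |
| Control | $SAH/\eta^2$ | $SAH/(T\eta^2)$ | $SA\min\{S^2,H/T\}/\eta^2$ |

The contribution is the last column, together with schemes that attain it using the optimal amount of data. Section II gives the setup, Sections III and IV the schemes, and Section V the converse.

Several ideas are borrowed.

- Entrywise perturbation theory [10] suggests estimating every transition probability to relative accuracy $\eta/S$, which would cost about $S^4A/\eta^2$ transmissions. Our score for evaluation is a discounted version of the sharper sensitivity of Thiede, Van Koten and Weare [11].
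- Sampling by such scores follows spectral sparsification [12]. We also use Eulerian scaling [13], comparison with a symmetrized chain [14], martingales of partially sampled graphs [15], and gradual removal of a regularizer [16].
- Lemma 1 is a form of the total variance bound of [8]. Steps 3 and 4 in the proof of Theorem 3 adapt [9], [17].
- The converse uses the product structure of transcripts, as in [18].

The main new tools are a proof that the evaluation scores control their own sampling error, and an inequality (Lemma 5) that lets one trigger serve all policies.

## II. Problem Setup

As in [1], a server learns from $M$ agents over $N$ iterations. At each iteration every agent collects a fresh batch and decides whether to transmit.

**Example 1 (Rare events and drift).** A machine fails with probability about $1/H$ per step. Reporting only the failures loses almost no information and saves a factor $H$. In contrast, a queue of capacity $\sqrt H$ may move at every step, with all moves equally informative about its drift. The hardest instances will lie between these two.

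### A. Mathematical Problem Formulation

Consider a Markov decision process with $S$ states, $A$ actions, unknown transition probabilities $P(y\mid x,a)$, known costs $c(x,a)\in[0,1]$, and discount factor $\gamma=1-1/H$. The value of a deterministic policy $\pi$ is
$$V^\pi(x)=\mathbb E\Big[\sum_{t\ge0}\gamma^tc(x_t,\pi(x_t))\,\Big|\,x_0=x\Big]\in[0,H],$$
and $V^*=\min_\pi V^\pi$. For $\eta\in(0,1]$ we study two tasks.

- **Evaluation.** The policy is fixed, so we take $A=1$. The server must output $\hat V$ with $\|\hat V-V\|_\infty\le\eta H$.
- **Control.** Here $A\ge2$. The server must output $\hat\pi$ with $\|V^{\hat\pi}-V^*\|_\infty\le\eta H$.

**Assumption 1.** We have $S\ge3$, $H\ge2$ and $1\le T\le H$. Each batch consists of $T$ transitions $(x,a,y)$, with $(x,a)$ uniform and $y\sim P(\cdot\mid x,a)$. All transitions are independent.

Tabular values and uniform sampling are also the setting of the grid experiment in [1]. Throughout,
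$$\kappa=\min\{S,\sqrt{H/T}\}.$$
The symbols $C$ and $c_0$ denote large and small positive universal constants, which may change between occurrences. Failure probabilities satisfy $\delta\in(0,1/2)$.

### B. Communication-efficient reinforcement learning problem

There are $B=MN$ batches, each treated as having its own holder. A *protocol* is a finite sequence of turns. In each turn the server calls a holder, who either sends an arbitrary message or stays silent. The transcript, including the silences, is public. Every party may use the transcript and randomness, and a holder may also use its own batch. Holders may be called repeatedly.

The cost is the number of messages sent by holders. As in [1], server broadcasts are free. The model also covers agents that retain their data, if $T$ is the total amount each one holds.

Our schemes use little of this freedom. Each holder makes one decision and sends at most its batch, and the server changes the rule $O(\log H)$ times.

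## III. Theoretical scheme for communication-efficient evaluation

An *edge* is a pair $e=(x,y)$ of distinct states. For nonnegative rates $w=(w_e)$ and a horizon $h\in[1,H]$, define
$$Lf(x)=\frac{f(x)}h+\sum_{y\ne x}w_{xy}\,\big(f(x)-f(y)\big).$$
The value function of the model $(w,h)$ is $V=L^{-1}c\in[0,h]^S$. The true model has $w_{xy}=\gamma P(y\mid x)$ and $h=H$, since then $L=I-\gamma P$.

For a set $U$ of states, let $L_U$ be $L$ with the rows and columns in $U$ deleted. Let $G_U$ be its inverse, padded with zeros, and write $G=G_\emptyset$. The *score* of an edge is
$$\rho_{xy}=G_{\{y\}}(x,x).$$
This is the expected discounted time spent at $x$, starting from $x$, before reaching $y$. A transition therefore counts as informative when it achieves in one step what usually takes many attempts.

**Algorithm 1 (One stage).** The inputs are a horizon $h$, approximate scores $\bar\rho$, and a number $n$.

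1. The server broadcasts $\bar\rho$ and the probabilities
$$\alpha_e=\min\Big\{1,\ \frac\kappa H\max\{T,\bar\rho_e\}\Big\}.$$
2. A $\mathrm{Poisson}(nS\kappa T/H)$ number of transitions is transmitted unconditionally, batch by batch. The server keeps those on edges with $\bar\rho_e\le T$.
3. The agents inspect a further $\mathrm{Poisson}(nS)$ number of transitions. A transition on an edge with $\bar\rho_e>T$ is marked with probability $\alpha_e$. An agent transmits only if it has marked transitions, and the server keeps those.
4. If $N_e$ transitions were kept on edge $e$, the server sets $\hat w_e=\gamma N_e/(n\alpha_e)$. It computes the values $\hat V$ and scores $\hat\rho$ of $(\hat w,h)$.

The server draws the Poisson numbers, and the unused part of a last batch is discarded.

**Assumption 2.** The scores $\rho$ of $(\gamma P,h)$ satisfy $\rho\le\bar\rho\le8\rho$.

**Theorem 1 (Known scores).** *Let Assumptions 1 and 2 hold, and let $n\ge CH\log S\,\log(S/\delta)/\eta^2$. With probability at least $1-\delta$, Algorithm 1 uses at most $CnS$ transitions and $CnS\kappa/H$ transmissions, and*
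$$\|\hat V-V\|_\infty\le\eta h,\qquad \rho/2\le\hat\rho\le2\rho,$$
*where $V$ is the value function of $(\gamma P,h)$.*

All proofs are in the Appendix. The fraction of batches that cause a transmission is $O(\kappa T/H)$, whatever the accuracy. The second conclusion says that the transmitted data recover every score, including the scores of edges that were never observed. This is what makes the scheme implementable.

## IV. Practical schemes for communication-efficient reinforcement learning

### A. Evaluation

Assumption 2 is removed by increasing the horizon gradually. Let $J=\lceil\log_2H\rceil$ and $h_j=\min\{2^j,H\}$.

**Algorithm 2.** Start with $\bar\rho\equiv1$. For $j=0,\dots,J$, run Algorithm 1 at horizon $h_j$ on fresh data, and then set $\bar\rho=4\hat\rho$. Take the smallest $n$ allowed by Theorem 1 for failure probability $\delta/(J+1)$, with accuracy $1$ if $j<J$ and accuracy $\eta$ if $j=J$. Output the last $\hat V$.

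**Theorem 2 (Evaluation).** *Let Assumption 1 hold, and put*
$$R=(\eta^{-2}+\log H)\,\log S\,\log\big(S\log(2H)/\delta\big).$$
*With probability at least $1-\delta$, Algorithm 2 solves the evaluation task using at most $CSHR$ transitions and $CS\kappa R$ transmissions.*

### B. Control

The scores depend on the policy, and there are $A^S$ policies. For control we use a trigger that depends only on how rare a transition is among those from the same state and action.

Edges are now triples $e=(x,a,y)$ with $y\ne x$, and $P_e=P(y\mid x,a)$. A table of rates defines an operator $L^a$ for each action and a model for each policy. Its optimal value is the unique solution of $\min_a[c(x,a)-L^aV(x)]=0$, and greedy policies are optimal, by the usual reduction to a discounted problem through uniformization.

Let $\Lambda=\log(SAH/(\eta\delta))$, and let $C_1$ be a sufficiently large constant.

**Algorithm 3.** If $S^2\ge H/T$, set $\alpha\equiv1$ and start at line 3.

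1. Set $\bar p\equiv2$. For $j=0,\dots,J-1$, inspect $\mathrm{Poisson}(C_1\Lambda h_jSA)$ transitions and report each occurrence of $e$ with probability $1/(h_j\bar p_e)$. If $e$ is reported $N_e$ times, put $\hat P_e=N_e\bar p_e/(C_1\Lambda)$ and replace $\bar p_e$ by $2(\hat P_e+1/h_j)$.
2. For each $(x,a)$, order its edges by decreasing $\bar p_e$, breaking ties arbitrarily. With $d_e\in\{1,\dots,S-1\}$ the rank of $e$, set
$$\alpha_e=\min\Big\{1,\ \frac{16S^2}{H\bar p_ed_e}\Big\}.$$
3. Let $n=C_1H\Lambda^2/\eta^2$ and inspect $\mathrm{Poisson}(nSA)$ fresh transitions. Each occurrence of $e$ gets one mark if $\alpha_e=1$, and an independent $\mathrm{Poisson}(\alpha_e)$ number of marks otherwise. Only agents with marks transmit. The server sets $\hat w_e$ to $\gamma/(n\alpha_e)$ times the number of marks on $e$.
4. Draw independent uniform $\zeta(x,a)\in[0,1]$. Output an optimal policy $\hat\pi$ for rates $\hat w$, horizon $H$ and costs $c'=(1-\eta)c+\eta\zeta$.

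**Theorem 3 (Control).** *Let Assumption 1 hold. With probability at least $1-\delta$, Algorithm 3 achieves $\|V^{\hat\pi}-V^*\|_\infty\le6\eta H$ using at most $CSAH\Lambda^2/\eta^2$ transitions and $CSA\kappa^2\Lambda^3/\eta^2$ transmissions.*

Running the algorithm with $\eta/6$ solves the control task.

**Remark 1.** The proof shows that the server's model agrees within $\eta H$ with the model built from all the data of line 3, simultaneously for every deterministic policy and every cost function.

## V. Optimality of the schemes

**Theorem 4 (Converse).** *Let Assumption 1 hold, let $\chi=\min\{T,\log(eB)\}$, and let $\eta\le c_0/\chi$. Suppose that on every instance a protocol with $B$ batches makes at most $K$ transmissions in expectation and succeeds with probability at least $2/3$. Then*
$$K\ge\frac{c_0S\kappa}{\chi^2\eta^2}\ \text{ for evaluation},\qquad K\ge\frac{c_0SA\kappa^2}{\chi^2\eta^2}\ \text{ for control}.$$
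*For both tasks, $BT\ge c_0SAH/\eta^2$. If a holder's decision to transmit depends only on the transcript and on randomness, then also $KT\ge c_0SAH/\eta^2$. These bounds hold even if success requires only that the absolute error, averaged over the states, is at most $\eta H$.*

Halting our schemes when their budgets run out makes the budgets deterministic. Theorems 2–4 therefore give the table in Section I whenever $B$ is polynomial in the parameters. For $T=1$, the converse loses no logarithm and holds for any amount of data.

Three consequences follow.

1. Up to logarithms, there is no tradeoff between data and communication, since both minima are attained together.
2. Once $H\ge S^2T$, communication is horizon-free up to logarithms. It is $S^2/\eta^2$ for evaluation and $S^3A/\eta^2$ for control.
3. Communication separates two tasks that need the same number of samples per state-action pair. Take $T=1$, $S\ge\sqrt H$ and absolute error $\varepsilon=\eta H$. Evaluation needs $SH^{5/2}/\varepsilon^2$ transmissions. Control needs $SAH^3/\varepsilon^2$, so in this regime no trigger substantially improves on sending everything.

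**Remark 2 (Linear features).** The number of features cannot replace $S$ in these results. Take the evaluation instance of Appendix D with a single line of length $\lfloor\sqrt{H/T}\rfloor$. Its value function is one of two known functions, so two features represent it exactly. It still requires $c_0H/(T\chi^2\eta^2)$ transmissions.

## VI. Concluding remarks

Reporting only informative data removes the polynomial dependence of communication on the horizon in tabular reinforcement learning, at no more than a logarithmic cost in data. The analysis assumes independent uniform sampling, noiseless costs and free broadcasts. Trajectory data and the exact logarithmic factors remain open.

## Appendix

### A. Preliminary lemmas

Fix any model $(w,h)$. Consider the continuous-time chain with jump rates $w$ that is killed at rate $1/h$. Then $G_U(s,x)$ is the expected time at $x$, starting from $s$, before being killed or entering $U$. Hence $G_U$ is nonnegative, decreases in $U$, and has row sums at most $h$. For $x\notin U$, the ratio $G_U(s,x)/G_U(x,x)$ is the probability of reaching $x$ before either event.

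Define $\ell^U_{xy}=G_U(x,x)-G_U(y,x)$ and $\ell=\ell^\emptyset$. Then
$$0\le\ell^U_{xy}\le\rho_{xy}\le h,\qquad\sum_yw_{xy}\ell^U_{xy}\le1.\tag{1}$$
Indeed, splitting the path at its first visit to $y$ gives $G_U(x,x)\le G_{U\cup\{y\}}(x,x)+G_U(y,x)$. The sum is bounded using the $(x,x)$ entry of $L_UG_U=I$.

Write $\sigma_f(x)^2=\sum_yw_{xy}(f(x)-f(y))^2$. Expanding gives
$$\sigma_f^2=2f\,Lf-L(f^2)-f^2/h.\tag{2}$$

**Lemma 1.** *If $0\le f\le1$, $f=0$ on $U$, and $Lf\ge0$ off $U$, then $G_U\sigma_f^2\le1$.*

*Proof.* Off $U$, (2) gives $\sigma_f^2\le L(2f-f^2)$. Applying $G_U$ gives $G_U\sigma_f^2\le2f-f^2\le1$. ∎

**Lemma 2.** $\sum_ew_e\rho_e\le2S$.

*Proof.* Let $\mu^\top=\mathbf 1^\top G$, so that $\mu>0$ and $\mu^\top L=\mathbf 1^\top$. For $e=(x,y)$ let $a_e=\mathbf 1_x-\mathbf 1_y$. By (2), $2\sum_x\mu(x)f(x)Lf(x)=f^\top Qf$, where
$$Q=\operatorname{diag}(1+\mu/h)+\sum_{e=(x,y)}\mu(x)w_e\,a_ea_e^\top\succ0.$$
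Fix $e=(x,y)$ and take $f=G_{\{y\}}(\cdot,x)$. Then $f(y)=0$ and $Lf=\mathbf 1_x$ off $y$. Thus $a_e^\top f=\rho_e$ and $f^\top Qf=2\mu(x)\rho_e$. Cauchy–Schwarz gives $\rho_e\le2\mu(x)\,a_e^\top Q^{-1}a_e$. Multiplying by $w_e$ and summing gives at most $2\operatorname{tr}(Q^{-1}Q)=2S$. ∎

A *test function* is a function of $w$ of one of the forms
$$\Phi=\log\rho_{sz},\qquad\Phi=\log\big(1+V(s)/h\big),$$
where $V=Gc$ for a fixed $c\in[0,1]^S$. Let $\partial_e$ denote differentiation in $w_e$, and put $I_e=|\partial_e\Phi|$.

**Lemma 3.** *Each test function equals $\log F-\log F'$, where $F$ and $F'$ are positive, nondecreasing, and affine in each $w_e$. Moreover, $m_e=\max\{\partial_e\log F,\partial_e\log F'\}$ satisfies*
$$I_e\le m_e\le2\rho_e,\qquad\sum_yw_{xy}m_{xy}\le2,\qquad\sum_ew_eI_e\sqrt{m_e}\le\sqrt{2h}.\tag{3}$$

*Proof.* For $e=(x,y)$ we have $\partial_eL=\mathbf 1_xa_e^\top$, which affects one row only. So $\det L_U$ is affine in $w_e$, and $\partial_e\log\det L_U=\ell^U_e$.

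For the first form, Cramer's rule gives $\rho_{sz}=\det L_{\{s,z\}}/\det L_{\{z\}}$. The first two claims in (3) follow from (1). With $U=\{z\}$ and $f=G_U(\cdot,s)/G_U(s,s)$, differentiating the inverse gives
$$I_{xy}\le G_U(s,x)\,|f(x)-f(y)|.\tag{4}$$

For the second form, take $U=\emptyset$, $f=V/h$, $F'=\det L$ and $F=(1+f(s))\det L$. By Cramer's rule, $F$ is affine in $w_e$. Since $\partial_ef(s)=-G(s,x)(f(x)-f(y))$, inequality (4) holds again.

The number $f(y)$ is the expected cost at the state where the chain started at $y$ is killed. If $p$ is the probability that this chain reaches $x$, then $|f(x)-f(y)|\le1-p$. Hence $|\partial_ef(s)|\le G(x,x)(1-p)=\ell_e$. It follows that $0\le\partial_e\log F\le2\ell_e$, and (1) again gives the first two claims.

In both cases Lemma 1 applies to $f$. By (4) and Cauchy–Schwarz,
$$\Big(\sum_ew_eI_e\sqrt{m_e}\Big)^2\le(G_U\sigma_f^2)(s)\sum_xG_U(s,x)\sum_yw_{xy}m_{xy}\le2h.\qquad∎$$

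To analyze sampling, fix a set $E$ of edges and numbers $b_e>0$. Let $N_e(t)$, $e\in E$, be independent Poisson processes of rates $w_e/b_e$. For $t\in[0,1]$ set
$$w_e(t)=b_eN_e(t)+(1-t)w_e\quad(e\in E),\qquad w_e(t)=w_e\quad(e\notin E).\tag{5}$$
We write $I_e(t)$, $m_e(t)$ and so on for quantities evaluated at $w(t)$.

**Lemma 4.** *Let $\Phi$ be a test function, $\tau$ a stopping time, and $v>0$ a constant. Suppose that $b_em_e(t)\le v$ for $e\in E$ and $t<\tau\wedge1$, and that*
$$\int_0^{\tau\wedge1}q(t)\,dt\le v,\qquad q(t)=\sum_{e\in E}w_eb_eI_e(t)m_e(t).$$
*Then for $0<a\le1$,*
$$\mathbb P\big(|\Phi(w(\tau\wedge1))-\Phi(w)|\ge a\big)\le2e^{-a^2/(8v)}.$$

*Proof.* The bound is trivial if $a<4v$. Otherwise take $\lambda=\pm a/(4v)$, so that $|\lambda|\ge1$.

Let $u_e$ and $u'_e$ be the logarithmic derivatives of $F$ and $F'$. By affinity, a jump on $e$ changes $\Phi$ by $D_e=\log(1+b_eu_e)-\log(1+b_eu'_e)$. Since $u_e,u_e'\ge0$,
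$$|D_e|\le b_eI_e,\qquad|D_e-b_e\partial_e\Phi|\le b_e^2I_em_e.$$
Before $\tau$ we have $|\lambda D_e|\le1$. The generator of (5), applied to $e^{\lambda\Phi}$ and divided by $e^{\lambda\Phi}$, is therefore
$$\sum_{e\in E}\frac{w_e}{b_e}\big(e^{\lambda D_e}-1-\lambda b_e\partial_e\Phi\big)\le(\lambda^2+|\lambda|)\,q\le2\lambda^2q.$$
So $\exp\big(\lambda\Phi(w(t))-2\lambda^2\int_0^tq\big)$, stopped at $\tau$, is a supermartingale. Markov's inequality bounds each tail by $\exp(-|\lambda|a+2\lambda^2v)=e^{-a^2/(8v)}$. ∎

### B. Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Let $w=\gamma P$ and $b_e=\gamma/(n\alpha_e)$. By Poisson splitting, the counts $N_e$ are independent Poisson variables with means $w_e/b_e$. So $\hat w$ has the law of $w(1)$ in (5), with $E$ the set of all edges.

Consider the $S^2$ test functions given by all the scores and all the values. Let $\tau$ be the first time that one of them differs from its initial value by at least $\eta/2$. Before $\tau$ we have $\rho_e(t)\le2\rho_e$, and hence $m_e(t)\le4\rho_e\le4\bar\rho_e$ for each test function. The definition of $\alpha_e$ then gives
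$$b_em_e(t)\le\frac Hn\,y_e(t),\qquad y_e=\frac{m_e}H+\frac1\kappa\min\Big\{4,\frac{m_e}T\Big\}\le6.$$

Apply (3) to the model $w(t)$. Using $m_e\le\sqrt{2Hm_e}$ and $\min\{4,m_e/T\}\le2\sqrt{m_e/T}$, we get
$$\sum_ew_e(t)I_e(t)y_e(t)\le2+\frac1\kappa\min\big\{8S,\ 2\sqrt{2H/T}\big\}\le10.$$
Since $w(t)\ge(1-t)w$, the same sum with $w_e$ in place of $w_e(t)$ is at most $10/(1-t)$. By Lemma 2, it is also at most $24\sum_ew_e\rho_e\le48S$. Therefore
$$\int_0^{\tau\wedge1}q(t)\,dt\le\frac{48H}n\int_0^1\min\Big\{\frac1{1-t},S\Big\}dt=\frac{48H\log(eS)}n=:v.$$

Lemma 4, right continuity and a union bound give $\mathbb P(\tau\le1)\le2S^2e^{-\eta^2/(32v)}\le\delta/2$. Outside this event, every score is correct within a factor $e^{1/2}<2$. Also $|\hat V-V|\le\eta h$, because $\log(1+u)$ has slope at least $1/2$ on $[0,1]$.

Line 2 uses at most $1+N_0/T$ transmissions, where $N_0$ is Poisson with mean $nS\kappa T/H$. The number of marks in line 3 is Poisson with mean at most
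$$\frac{n\kappa}{\gamma H}\sum_ew_e\bar\rho_e\le\frac{32nS\kappa}H,$$
by Lemma 2. Since $n/H\ge C\log(1/\delta)$ and $T\le n$, Poisson tail bounds give both budgets with probability at least $1-\delta/2$. ∎

*Proof of Theorem 2.* At $h=1$ we have $1/2\le\rho\le1$, so $\bar\rho\equiv1$ satisfies Assumption 2. With $\beta=1/h$,
$$0\le-\partial_\beta G_U(x,x)=\sum_zG_U(x,z)G_U(z,x)\le G_U(x,x)/\beta.$$
Thus passing from $h_j$ to $h_{j+1}$ multiplies each score by a factor in $[1,2]$. If stage $j$ succeeds, then $4\hat\rho$ satisfies Assumption 2 at stage $j+1$. Apply Theorem 1 conditionally at each stage, and add the budgets and failure probabilities. ∎

### C. Proof of Theorem 3

**Lemma 5.** *Suppose that $\sum_yw_{xy}\le W$ for all $x$, and let*
$$\Gamma_{xz}=\max_{y\ne x}\ \min\{w_{xy},w_{xz}\}\,\ell_{xy}.$$
*Then $\sum_z\sum_{x\ne z}\Gamma_{xz}\le4S\log\big(e(1+hW)\big)$.*

*Proof.* Fix $z$. Let $g(y)=1-G(y,z)/G(z,z)$ be the probability of being killed before reaching $z$. Then $g(z)=0$, and off $z$ we have $Lg=1/h$ and $g\ge1/(1+hW)$. The Markov property gives $G(y,x)\ge(1-g(y))G(z,x)$, so
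$$\ell_{xy}\le\ell_{xz}+g(y)G(z,x).\tag{6}$$

Let $\mathcal D(v,u)=v\log(v/u)-v+u\ge0$. For $x\ne z$ put $\mathcal E(x)=\sum_yw_{xy}\mathcal D(g(y),g(x))$. We have $\mathcal D(0,u)=u$. We also have $v\le\mathcal D(v,u)+(e-1)u$, because $r\log r-2r+e\ge0$ for $r\ge0$. Hence
$$\min\{w_{xy},w_{xz}\}\,g(y)\le w_{xy}\mathcal D(g(y),g(x))+(e-1)w_{xz}\mathcal D(0,g(x))\le3\mathcal E(x).$$
Together with (6), this gives
$$\Gamma_{xz}\le w_{xz}\ell_{xz}+3G(z,x)\mathcal E(x).\tag{7}$$

Let $\varphi=g\log(e/g)$, with $\varphi(z)=0$. For $x\ne z$, direct expansion gives
$$L\varphi(x)=\mathcal E(x)+\frac{\varphi(x)+(1-g(x))\log(1/g(x))}h\ge\mathcal E(x).$$
Since $\sum_xG(z,x)L\varphi(x)=\varphi(z)=0$, it follows that
$$\sum_{x\ne z}G(z,x)\mathcal E(x)\le G(z,z)\sum_yw_{zy}\varphi(y)=\sum_yw_{zy}\ell_{zy}\log\frac e{g(y)}\le\log\big(e(1+hW)\big).$$
Sum (7) over $x$ and $z$, and use (1) for its first term. ∎

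We now prove the theorem. Each of the finitely many events described as *likely* below has probability at least $1-\delta/10$ when $C_1$ is large. If $\alpha\equiv1$, the pilot and the thinning in Steps 1 and 2 are absent, and it is likely that at most $1+2nSA/T$ batches are used, which meets both budgets.

**Step 1: the pilot and the budgets.** We claim that before round $j$ of line 1,
$$P_e+1/h_j\le\bar p_e\le8(P_e+1/h_j).\tag{8}$$
This holds for $j=0$. Given (8), $N_e$ is Poisson with mean $C_1\Lambda P_e/\bar p_e\le C_1\Lambda$. It is therefore likely that $|\hat P_e-P_e|\le\bar p_e/16$ for all edges and rounds. The new $\bar p_e$ is then between one and three times $P_e+1/h_j$, which proves (8) for $j+1$.

The pilot likely uses $O(SAH\Lambda)$ transitions and $O(S^2A\Lambda^2)$ transmissions. From now on, condition on a pilot that satisfies (8) with $h_J=H$.

In line 3, the number of marked transitions is Poisson with mean at most
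$$\sum_enP_e\alpha_e\le\frac{16nS^2}H\sum_e\frac1{d_e}\le\frac{16nS^3A\log(eS)}H.$$
So both budgets are likely met.

**Step 2: thinning preserves all values.** Let $\tilde w_e$ be $\gamma/n$ times the number of occurrences of $e$ in line 3. It is likely that all row sums of $\tilde w$ are at most $2$. If $\bar p_e>16/H$, then (8) gives $P_e\ge\bar p_e/16>1/H$. So it is also likely that
$$\gamma\bar p_e/32\le\tilde w_e\le2\gamma\bar p_e\qquad\text{whenever }\bar p_e>16/H.\tag{9}$$

Within this step, condition on such data. Then $\hat w$ has the law of the endpoint of (5) started from $\tilde w$, with $E=\{e:\alpha_e<1\}$ and $b_e=\gamma/(n\alpha_e)$. Every $e\in E$ has $\bar p_e>16/H$, so
$$b_e\le\frac{2H}{S^2n}\,\tilde w_ed_e\le\frac{2H}{Sn}\,\tilde w_e.\tag{10}$$
Let $\tau$ be the first time that $|w_e(t)-\tilde w_e|\ge\tilde w_e/2$ for some $e\in E$. By (10) and the maximal Bernstein inequality for Poisson processes, $\tau>1$ is likely. Before $\tau$, row sums are at most $4$.

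Fix a policy, a cost vector and a starting state, and consider the corresponding value test function. Sums below run over the edges of this policy. Take $e\in E$ leaving $x$, and let $t<\tau$. By (9), each of the $d_e$ edges $e'$ in its row with $d_{e'}\le d_e$ satisfies $w_{e'}(t)\ge\tilde w_e/128$. This includes $e'=e$. Hence
$$d_e\tilde w_e\ell_e(t)\le128\sum_z\Gamma_{xz}(t).$$
By (1), the sum of $\tilde w_e\ell_e(t)$ over the edges of $E$ leaving $x$ is at most $2$. For value test functions, $I_e\le m_e\le2\ell_e$. Thus (10) and Lemma 5 give
$$q(t)\le\frac{8H}{S^2n}\sum_{e\in E}d_e\big(\tilde w_e\ell_e(t)\big)^2\le\frac{CH\Lambda}{Sn},\qquad b_em_e(t)\le\frac{8H}{Sn}.$$

By Lemma 4, the probability that $\tau>1$ and this value changes by more than $\eta H$ is at most $2\exp(-c_0C_1S\Lambda)$. Take a union bound over the $S(2A)^S$ choices of starting state, policy and cost vector in $\{0,1\}^S$. Values are linear in the costs, so it is likely that
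$$\|\hat V^\pi-\tilde V^\pi\|_\infty\le\eta H\quad\text{for all }\pi\text{ and all costs in }[0,1].\tag{11}$$
Here hats and tildes refer to the rates $\hat w$ and $\tilde w$.

**Step 3: decoupling $\hat\pi$ from the data at one state.** Let $\hat V^*$ be the optimal value for $(\hat w,c')$, and call $c'(x,a)-\hat L^a\hat V^*(x)\ge0$ the *gap* of $(x,a)$.

Fix $\hat w$ and all costs except $c'(x,a)$. Let $V^-$ be the optimal value when action $a$ is removed at $x$, and put $t_0=\hat L^aV^-(x)$. If $c'(x,a)\ge t_0$, then $\hat V^*=V^-$ and the gap is $c'(x,a)-t_0$. Otherwise $\hat V^*\ne V^-$, so $a$ is the only greedy action at $x$.

The density of $c'(x,a)$ is at most $1/\eta$. With $\omega=\eta\delta/(10SA)$, it is therefore likely that every action not chosen by $\hat\pi$ has gap at least $\omega$.

For a state $x$ and $u\in[0,H]$, let $V_u$ solve the Bellman equation of $(\hat w,c')$ off $x$, with $V_u(x)=u$. It is $1$-Lipschitz in $u$ and equals $\hat V^*$ at $u=\hat V^*(x)$. For each $u$ in a grid of mesh $\omega/10$, take a greedy policy for $V_u$ off $x$, using a fixed rule for ties, and extend it in all $A$ ways at $x$. Add a fixed optimal policy $\pi^*$ of the true problem, and call the resulting list $\Pi_x$.

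We have $\log|\Pi_x|\le C\Lambda$. By Poisson splitting, the pair $(\Pi_x,c')$ is independent of the transitions from $x$ in line 3. When the row sums of $\hat w$ are at most $4$, rounding $u$ to the grid changes each gap by at most $9\omega/10$. So it is likely that $\hat\pi\in\Pi_x$ for every $x$.

**Step 4: comparison with the true model.** For a policy $\pi$, let $L$, $G$ and $\sigma$ refer to its true model. Define
$$r_0=c'(\cdot,\pi(\cdot))/H,\qquad f_l=Gr_l,\qquad r_{l+1}=\sigma_{f_l}/\sqrt H.$$
Cauchy–Schwarz gives $f_{l+1}^2\le G\sigma_{f_l}^2$. By Lemma 1 and induction, $0\le f_l\le1$ and $0\le r_l\le1/\sqrt H$.

Apply Bernstein's inequality to the Poisson counts at $x$, conditionally on $(\Pi_x,c')$. With $\Lambda'=C\Lambda$, it is likely that
$$|(\tilde L-L)f_l(x)|\le\sqrt{2\Lambda'/n}\;\sigma_{f_l}(x)+\Lambda'/n$$
for all $x$, all $\pi\in\Pi_x$ and all $l\le J$. For $\pi\in\{\hat\pi,\pi^*\}$, this then holds at every state.

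Put $\nu=\sqrt{2\Lambda'H/n}\le\eta/4$ and $\epsilon_l=\|\tilde Gr_l-f_l\|_\infty\le\sqrt H$. Since $\tilde Gr_l-f_l=\tilde G(L-\tilde L)f_l$,
$$\epsilon_l\le\nu\|\tilde Gr_{l+1}\|_\infty+\nu^2/2\le\nu(1+\epsilon_{l+1})+\nu^2/2.$$
Iterating gives $\epsilon_0\le3\nu+\nu^{J+1}\sqrt H\le\eta$. Thus, for costs $c'$, we have $\|\tilde V^\pi-V^\pi\|_\infty\le\eta H$ for both policies.

By (11) and the optimality of $\hat\pi$ for $\hat w$, it follows that $V^{\hat\pi}\le V^{\pi^*}+4\eta H$ for costs $c'$. Replacing $c'$ by $c$ adds at most $2\eta H$. ∎

### D. Proof of Theorem 4

**The instances.** Fix an integer $1\le k\le\min\{S-2,\sqrt{H/T}\}$. Let $q=k^2/H\le1/T$ and $\theta=C_2\eta/k$, where $C_2$ is a large constant. Taking $c_0$ small makes $k\theta$ and $\chi\theta$ as small as needed.

Form $\lfloor(S-2)/k\rfloor\ge S/(6k)$ lines, each with states $1,\dots,k$. They share two absorbing endpoints, $0$ and $k+1$. State $i$ has cost $i/(k+1)$. Any remaining states are absorbing with cost zero.

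An action with *drift* $u\in[0,2\theta]$ moves down with probability $q(1+u)/2$, moves up with probability $q(1-u)/2$, and otherwise stays. Call $i$ *central* if $1/4\le i/(k+1)\le3/4$. Each line has at least $k/2$ central states.

Fix a policy, let $u(i)$ be its drifts, and put $\Delta=H/(k+1)$. The function $f(i)=i\Delta$ satisfies $Lf=c+\gamma q\Delta u$. Hence
$$\varphi:=f-V=\gamma q\Delta\,Gu,\qquad\gamma q\Delta\ge k/4.\tag{12}$$

The function $g(i)=i(k+1-i)/(k+1)^2$ vanishes at the endpoints and satisfies $Lg\le(5/4+2k\theta)/H\le2/H$ on the line. Also, the chain within a line is reversible for a measure whose ratios lie in $[1/2,2]$. For central $j$ we have $g(j)\ge3/16$, and these two facts give
$$\sum_{i=1}^kG(j,i)\ge\frac H{11},\qquad\sum_{i=1}^kG(i,j)\ge\frac H{22}.\tag{13}$$

Let $\Delta'=\max_i|\varphi(i+1)-\varphi(i)|$. We have $L\varphi=\gamma q\Delta u$ and $0\le\varphi\le2\theta\gamma q\Delta H$. So the second differences of $\varphi$ are at most $4\theta(\Delta+\Delta')$ in absolute value. Since $\varphi$ vanishes at both ends, $\Delta'\le4k\theta(\Delta+\Delta')$, which gives $\Delta'\le\Delta/2$. Thus, for every policy,
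$$V(i+1)-V(i-1)\ge\Delta.\tag{14}$$

**Reduction to testing.** We define $D$ *sites*. Each site is either null or takes one of $A'$ alternatives.

For evaluation, the sites are the lines and $A'=1$. A null line has drift $0$, and the alternative has drift $\theta$. By (12) and (13), the two value functions differ on that line by at least $k^2\theta H/88$ in $\ell_1$. Guess the one closer to $\hat V$. If the total absolute error is at most $\eta SH$, at most $176\eta S/(k^2\theta)\le D/10$ guesses are wrong.

For control, the sites are the central states, so $D\ge S/12$, and $A'=A-1$. Noncentral states have drift $0$. At a null site, action $1$ has drift $\theta$ and the other actions have drift $0$. Alternative $a\ge2$ raises the drift of action $a$ to $2\theta$. Guess null exactly when $\hat\pi$ chooses action $1$.

By (14), the largest drift is optimal. A wrong guess therefore means an action with gap at least $\gamma q\theta\Delta/2\ge k\theta/8$. The difference $V^{\hat\pi}-V^*$ is the matrix $G$ of $\hat\pi$ applied to the gaps. By (13), each wrong guess adds at least $k\theta H/176$ to the total error. Success again implies at most $D/10$ wrong guesses.

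Now draw the sites independently, each null with probability $1/2$ and otherwise uniform over its alternatives. The expected fraction of wrong guesses is at most $\frac23\cdot\frac1{10}+\frac13=\frac25$.

The error probability at a site is at least $(1-t)/2$. Here $t$ is the total variation distance between the transcript laws for null and for an alternative, averaged over the alternatives and the other sites. Random seeds are counted as part of the transcript. So these distances average at least $1/5$. By Pinsker's inequality, the corresponding divergences average at least $2/25$. Since each site is null with probability $1/2$, some instance $\mathbb P$ satisfies
$$\sum_i\mathrm{KL}(\mathbb P\,\|\,\mathbb P_i)\ge DA'/25.\tag{15}$$
The divergences are between transcript laws, and $i$ ranges over all ways of changing one null site to an alternative.

**Lemma 6.** $\sum_i\mathrm{KL}(\mathbb P\,\|\,\mathbb P_i)\le C\theta^2(\chi^2K+1)$.

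*Proof.* Let $r_i(z)$ be the likelihood ratio of a batch $z$ under alternative $i$. Let $Y(z)$ count the transitions in $z$ that change state. Different alternatives modify disjoint sets of state-action pairs, so $\sum_i|\log r_i|\le3\theta Y$.

Put $\Psi(r)=r-1-\log r$ and $\psi_i=(\log r_i)^2e^{2|\log r_i|}$. Then $\psi_i$ bounds both $\Psi(r_i)$ and $(r_i-1)^2$, and
$$\sum_i\psi_i\le\psi:=9\theta^2Y^2e^{6\theta Y}.$$
Since $Tq\le1$, we have $\mathbb P(Y=l)\le1/l!$. Hence $\mathbb E\psi\le\mathbb E[\psi e^Y]\le C\theta^2\le1/8$.

Fix all random seeds. The batches $(Z_1,\dots,Z_B)$ that produce a given transcript form a product set $R_1\times\dots\times R_B$. The likelihood ratio of the transcript is therefore $\prod_j\bar r_{ij}$, where $\bar r_{ij}=\mathbb E[r_i(Z_j)\mid Z_j\in R_j]$. Each factor has mean one, so
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P_i)=\sum_j\mathbb E\,\Psi(\bar r_{ij}).$$

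Fix $j$ and all the other batches. As $Z_j$ varies, the sets $R_j$ partition its range. The values of $Z_j$ for which holder $j$ never transmits all produce the same transcript, so they form one cell $U$, possibly empty. Let $p=\mathbb P(Z_j\notin U)$. By Jensen's inequality, the other cells contribute at most $\mathbb E[\psi_i\mathbf 1_{U^c}]$.

If $p\ge1/2$, Jensen's inequality bounds the contribution of $U$ by $\mathbb E\psi_i\le2p\,\mathbb E\psi_i$. If $p<1/2$, then on $U$,
$$|\bar r_{ij}-1|=\frac{|\mathbb E[(r_i-1)\mathbf 1_{U^c}]|}{1-p}\le\frac{\sqrt{p\,\mathbb E\psi_i}}{1-p}\le\frac12.$$
In this range $\Psi(r)\le(r-1)^2$, so $U$ again contributes at most $2p\,\mathbb E\psi_i$. Averaging over the other batches and the seeds gives
$$\sum_i\mathrm{KL}(\mathbb P\,\|\,\mathbb P_i)\le\sum_j\mathbb E\big[(\psi(Z_j)+2\mathbb E\psi)\,\mathbf 1\{j\text{ transmits}\}\big].$$

On $\{Y\le\chi\}$ we have $\psi\le C\theta^2\chi^2$. The remaining term $B\,\mathbb E[\psi\mathbf 1\{Y>\chi\}]$ is zero if $\chi=T$. Otherwise it is at most $Be^{-\chi}\,\mathbb E[\psi e^Y]\le C\theta^2$. ∎

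**Conclusion.** Since $\theta$ is small, (15) and Lemma 6 give $K\ge c_0DA'k^2/(\chi\eta)^2$. Take the largest admissible $k$, which is at least $\kappa/3$. We have $DA'\ge S/(6k)$ for evaluation and $DA'\ge SA/24$ for control. This proves the two bounds on $K$.

For the remaining claims take $k=1$, so that $q=1/H$ and $DA'\ge SA/24$. For a single transition, the divergences summed over $i$ are at most $C\theta^2/H$. The left side of (15) is thus at most $C\theta^2BT/H$.

If holders do not use their batches to decide whether to transmit, reveal each batch in full at its holder's first transmission. Each revealed batch is independent of the past, so the chain rule bounds the left side of (15) by $C\theta^2KT/H$. Comparing these two bounds with (15) completes the proof. ∎

## References

[1] K. Gatsis, "Federated reinforcement learning at the edge," arXiv:2112.05908, 2021.

[2] C. Rago, P. Willett, and Y. Bar-Shalom, "Censoring sensors: A low-communication-rate scheme for distributed detection," *IEEE Trans. Aerosp. Electron. Syst.*, 1996.

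[3] S. Khodadadian, P. Sharma, G. Joshi, and S. T. Maguluri, "Federated reinforcement learning: Linear speedup under Markovian sampling," *ICML*, 2022.

[4] S. Salgia and Y. Chi, "The sample-communication complexity trade-off in federated Q-learning," arXiv:2408.16981, 2024.

[5] S. Maity and A. Mitra, "Adaptive quantization preserves fast rates for TD learning over rate-limited channels," arXiv:2611.12878, 2026.

[6] Z. Zheng, F. Gao, L. Xue, and J. Yang, "Federated Q-learning: Linear regret speedup with low communication cost," *ICLR*, 2024.

[7] J. K. Ziomek, J. Wang, and Y. Yang, "Settling the communication complexity for distributed offline reinforcement learning," arXiv:2202.04862, 2022.

[8] M. G. Azar, R. Munos, and H. J. Kappen, "Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model," *Machine Learning*, 2013.

[9] G. Li, Y. Wei, Y. Chi, and Y. Chen, "Breaking the sample size barrier in model-based reinforcement learning with a generative model," *Operations Research*, 2024.

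[10] C. A. O'Cinneide, "Entrywise perturbation theory and error analysis for Markov chains," *Numer. Math.*, 1993.

[11] E. Thiede, B. Van Koten, and J. Weare, "Sharp entrywise perturbation bounds for Markov chains," *SIAM J. Matrix Anal. Appl.*, 2015.

[12] D. A. Spielman and N. Srivastava, "Graph sparsification by effective resistances," *SIAM J. Comput.*, 2011.

[13] M. B. Cohen, J. Kelner, J. Peebles, R. Peng, A. Rao, A. Sidford, and A. Vladu, "Almost-linear-time algorithms for Markov chains and new spectral primitives for directed graphs," *STOC*, 2017.

[14] A. Gaudillière and C. Landim, "A Dirichlet principle for non reversible Markov chains and some recurrence theorems," *Probab. Theory Related Fields*, 2014.

[15] R. Kyng and S. Sachdeva, "Approximate Gaussian elimination for Laplacians: Fast, sparse, and simple," *FOCS*, 2016.

[16] M. Kapralov, Y. T. Lee, C. Musco, C. Musco, and A. Sidford, "Single pass spectral sparsification in dynamic streams," *FOCS*, 2014.

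[17] A. Agarwal, S. Kakade, and L. F. Yang, "Model-based reinforcement learning with a generative model is minimax optimal," *COLT*, 2020.

[18] L. P. Barnes, Y. Han, and A. Özgür, "Lower bounds for learning distributions under communication constraints via Fisher information," *J. Mach. Learn. Res.*, 2020.
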